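# The Markov Gap of ℓ_p-Power Diffusion Is Zero, Logarithmic, or Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models with ℓ_p-power noise obtain closed-form marginals by giving up the Markov property. We determine how much of that property must be given up. Over all forward paths with these marginals in dimension $n$, we compute the minimax Kullback–Leibler distance to a Markov chain. This is the part of the variational gap that no Markov reverse model can remove. It vanishes at $p=2$. For $p\le1$ it grows like $\log n$, with an explicit constant. For every $1<p<2$ it grows linearly in $n$, with a constant given by a scalar variational problem. The intermediate exponents are therefore much farther from Markov than either endpoint. We also classify the self-decomposable ℓ_p-power laws with $0<p\le2$: they are exactly those with $p=2$, or with $n=1$ and $p\le1$.

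## 1 Introduction

A Gaussian diffusion has explicit marginals given the data, and its forward path is a Markov chain (Ho et al., 2020). The first property makes training cheap. The second allows a Markov reverse model to make the variational bound tight.

Heavy-tailed models often keep only the first. Pandey et al. (2025) prescribe Student-t marginals without specifying forward transitions. Anonymous (2027) extends this approach to the ℓ_p-power family, which connects the symmetric Pareto law at $p=1$ (Cho et al., 2026) to the Student-t law at $p=2$. Table 1 of that paper compares two constructions. One has ℓ_p-power marginals and is not Markov, while the other is Markov and loses those marginals.

Many paths share the same marginals, so two examples do not show that the trade-off is necessary. We ask: *how close to Markov can a path with ℓ_p-power marginals be?* The answer is not monotone in $p$. Appendix A reviews earlier work.

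**Contributions.**

- **Exact reduction.** The minimax distance to a Markov chain is a sum of one-step costs. Each is the least mutual information between a noise vector and an increment that raises it to the next noise level (Theorem 3.2).
- **Three regimes with sharp constants.** The one-step cost is $0$ for $p=2$, asymptotic to $\frac{\Delta}{2}\log n$ for $p\le1$, and asymptotic to $\lambda n$ with $\lambda>0$ for $1<p<2$ (Theorem 3.3).
- **Classification in every dimension.** We determine when an exactly Markov path exists for all schedules (Theorem 3.4). In particular, the generalized t distribution is not self-decomposable for any $1<p<2$, however heavy its tails.

## 2 Theoretical Background

This section defines the gap and collects the facts we need about the noise. Proofs are in Appendix B. Logarithms are natural, and path laws need not have densities.

### 2.1 The Markov Gap

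For a law $F$ of $X_{0:T}$, define

$$
\operatorname{Gap}(F):=\inf_{G\text{ Markov}}\mathcal D_{\rm KL}(F\|G)=\sum_{t=2}^T I(X_t;X_{0:t-2}\mid X_{t-1}).\tag{1}
$$

The equality follows from the KL chain rule, whose $t$-th term is minimized by the $F$-conditional law of $X_t$ given $X_{t-1}$. A reversed Markov chain is Markov. Hence, when the data entropy is finite, (1) is the smallest excess of the negative ELBO over that entropy among all Markov reverse models.

We use standard properties of mutual information, including lower semicontinuity under weak convergence (Polyanskiy & Wu, 2025). We also use

$$
I(X;Y)\le \mathbb E\,\mathcal D_{\rm KL}(P_{Y|X}\|Q),\qquad 
\mathcal D_{\rm KL}(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2,\tag{2}
$$

which hold for any laws $P,Q$ and any event $\mathcal E$.

### 2.2 The ℓ_p-Power Family and Decomposability

Fix $0<p\le2$ and $\nu>0$, and put $k=\nu/p$. Let $Z_1,\dots,Z_n$ be i.i.d. with density proportional to $e^{-|z|^p}$, and let $U\sim\mathrm{Gamma}(k,1)$ be independent of them. Set

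$$
S:=(\nu/U)^{1/p},\qquad \epsilon:=S\,(Z_1,\dots,Z_n).
$$

Integrating out $U$ shows that $\epsilon$ has the ℓ_p-power law $F^{(n)}_{p,\nu}$, with density proportional to $(1+\|x\|_p^p/\nu)^{-(\nu+n)/p}$ (Anonymous, 2027, Proposition 2.4).

Write $g(\xi):=\mathbb E\cos(\xi Z_1)$. By Fourier inversion, $g$ is a multiple of the symmetric $p$-stable density. It is therefore smooth and positive, and for $p<2$ (Zolotarev, 1986),

$$
g(\xi)\sim C_p\,\xi^{-1-p}\quad\text{as }\xi\to\infty,\qquad C_p>0.\tag{3}
$$

**Definition 2.1 (Decomposability).** A random vector $X$ is *$c$-decomposable* if $X\overset d=cX+W$ for some $W$ independent of $X$. It is *self-decomposable* if this holds for all $c\in(0,1)$.

**Lemma 2.2 (Information in the shared scale).** *Let $P_u$ be the law of $\epsilon$ given $U=u$. Put $m_n=k+n/p$ and $\kappa(u)=u^ke^{-u}/\Gamma(k)$. Then*

$$
\mathcal D_{\rm KL}(P_u\|F^{(n)}_{p,\nu})\le\tfrac12\log m_n-\log\kappa(u).
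$$

*In particular, $I(S;\epsilon)\le\frac12\log m_n+C_0$, where $C_0:=\mathbb E|\log\kappa(U)|<\infty$.*

**Lemma 2.3 (Decomposable cases).** *For $p=2$, $\epsilon$ is self-decomposable in every dimension. For $p\le1$, the scalars $Z_1$ and $SZ_1$ are self-decomposable.*

**Lemma 2.4 (Intermediate exponents).** *For $1<p<2$, $Z_1$ is not $r$-decomposable for any positive $r\neq1$.*

We do not claim these lemmas as new. Lemma 2.3 follows from Halgreen (1979), Bondesson (1992), and Bosch & Simon (2016). Dytso et al. (2018) treat the decomposability of $Z_1$. We prove Lemma 2.4 in full because we need failure at every individual ratio $r$.

## 3 The Markov Gap of ℓ_p-Power Diffusion

Proofs for this section are in Appendix C.

**Assumption 3.1 (Schedule and paths).** Fix $T\ge2$ and $0<s_1<\dots<s_T$, and put $c_t=s_{t-1}/s_t$. A *forward path* is any probability kernel $K$ from $x_0$ to $x_{1:T}$ under which each $X_t$ has the law of $x_0+s_t\epsilon$. For a data law $P$, the joint law is denoted $PK$.

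The coupling across times is arbitrary and may depend on $x_0$. Marginals of the form $\mu_tx_0+\sigma_t\epsilon$ reduce to this setting with $s_t=\sigma_t/\mu_t$. A terminal state with $\mu_T=0$ can be drawn independently at no cost.

### 3.1 Reduction to a One-Step Coupling Problem

For $c\in(0,1)$, define

$$
M_n(c):=\inf\big\{I(A;W):\ A\overset d=c\,\epsilon,\ \ A+W\overset d=\epsilon\big\}.\tag{4}
$$

**Theorem 3.2 (Minimax gap).** *The infimum in (4) is attained, and*

$$
\mathcal V_n:=\min_K\sup_P\operatorname{Gap}(PK)=\sup_P\inf_K\operatorname{Gap}(PK)=\sum_{t=2}^TM_n(c_t).
$$

*Moreover, for every $P$, $K$ and $t\ge2$, with $\epsilon$ independent of $X_0$,*

$$
M_n(c_t)\le I(X_t;X_{0:t-2}\mid X_{t-1})+I(\epsilon;X_0+s_{t-1}\epsilon).\tag{5}
$$

Thus adapting the path to the data law does not improve the worst case. Also, a path that is Markov for all data exists exactly when $\epsilon$ is $c_t$-decomposable for every $t$.

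### 3.2 Three Regimes in High Dimension

Two constants describe the growth of $M_n(c)$. The first is the total variation distance between the laws of $cS$ and $S$:

$$
\Delta(c):=\mathrm{TV}(cS,S)=\mathbb P(c^pu_c<U<u_c),\qquad u_c:=\frac{\nu\log(1/c)}{1-c^p}.\tag{6}
$$

For the second, call real random variables $(a,b,z,w)$ a *scalar scheme* if $a\overset d=cS$, $b\overset d=S$, and, given $(a,b)$, both $z$ and $(az+w)/b$ have the law of $Z_1$. The *cost* of the scheme is $I(z;w\mid a,b)$. Let $\lambda(c)$ be the infimum of these costs.

**Theorem 3.3 (Trichotomy).** *Fix $\nu>0$ and $c\in(0,1)$.*

1. *If $p=2$, then $M_n(c)=0$ for every $n$.*
2. *If $0<p\le1$, then $M_n(c)/\log n\to\Delta(c)/2>0$.*
3. *If $1<p<2$, then $M_n(c)/n\to\lambda(c)$, and $0<\lambda(c)<\infty$.*

Table 1: Minimax Markov gap for a fixed schedule as $n\to\infty$.

| Exponent | $\mathcal V_n$ | Source of the gap |
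|---|---|---|
| $0<p\le1$ | $\sim\frac12\sum_t\Delta(c_t)\,\log n$ | the shared scale |
| $1<p<2$ | $\sim\sum_t\lambda(c_t)\,n$ | every coordinate |
| $p=2$ | $0$ | none |

At $p=2$, a Gaussian increment preserves the shape of the noise whatever its current scale. For $p\le1$, a shape-preserving increment exists, but it must be tuned to the current scale. It then reveals that scale to accuracy about $n^{-1/2}$, at a cost of $\frac12\log n$ nats. The best path pays this cost only on an event of probability $\Delta(c)$ and otherwise leaves the noise unchanged. For $1<p<2$, even exact knowledge of the scale is not enough.

### 3.3 Exact Markov Paths in Fixed Dimension

**Theorem 3.4 (Self-decomposability).** *Let $0<p\le2$ and $\nu>0$. The law $F^{(n)}_{p,\nu}$ is self-decomposable if and only if either $p=2$, or $n=1$ and $p\le1$. In all other cases, $M_n(c)>0$ for every $c\in(c_0,1)$, where $c_0<1$ depends only on $(p,\nu)$.*

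The case $n=1$, $1<p<2$ does not follow from Lemma 2.4, since a scale mixture can be self-decomposable when its components are not. We use a different obstruction. Let $\varphi$ be the characteristic function of $\epsilon$, and normalize $H(\xi)\propto\xi^{1+p}\varphi(\xi)$ so that $H(\infty)=1$. Self-decomposability forces $\int_0^\infty\log H\le0$. We write $H$ as a mixture of dilates of one function whose logarithmic integral is exactly zero. Jensen's inequality then gives $\int_0^\infty\log H>0$.

## 4 Consequences for Model Design

**Finer schedules do not help.** A subsequence of a Markov chain is Markov, so deleting intermediate times cannot increase (1). Hence $\mathcal V_n\ge M_n(s_i/s_j)$ for all $i<j$, however many steps are inserted between these levels.

**The linear gap occurs for ordinary data.** The next result covers standard Gaussian data. Both corollaries are proved in Appendix D.

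**Corollary 4.1 (Smooth data).** *Let $1<p<2$ and $\nu>2$. Suppose $P$ has density $e^{-v}$, where $v\in C^2$ and $\nabla^2v\preceq LI_n$. Then, uniformly over such $P$ and all forward paths $K$,*

$$
\operatorname{Gap}(PK)\ge n\sum_{t=2}^T\Big(\lambda(c_t)-\tfrac12Ls_{t-1}^2\,\mathbb E\epsilon_1^2\Big)_+-o(n).
$$

For a given step ratio, the gap is therefore linear once the noise level falls below a threshold that does not depend on $n$.

**Latent variables must carry the gap.** For $p\le1$, Lemma 2.3 gives a path that is Markov conditionally on the single scale $S$. For all $p\le2$, one can instead condition on the $n$ precisions of the Gaussian scale mixture and use Gaussian increments. For intermediate exponents, a latent variable carrying order $n$ nats is necessary.

**Corollary 4.2 (Latent information).** *Fix a forward path. Suppose that for each data law it is Markov conditionally on some latent variable $\Lambda$. Then*

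$$
\sup_PI(\Lambda;X_{0:T})\ge\max_tM_n(c_t),
$$

*and the right side is of order $n$ when $1<p<2$.*

## 5 Conclusion

The conflict between ℓ_p-power marginals and the Markov property can be avoided entirely for Student-t noise. It costs a logarithmic number of nats for symmetric Pareto noise, and a positive number of nats per coordinate for every exponent in between. These rates are optimal over all couplings of the noise levels.

## A Related Work

**Paths with prescribed marginals.** Song et al. (2021) use the freedom to couple fixed Gaussian marginals in different ways. Midavaine et al. (2026) choose the volatility of a Gaussian forward process to make it Markov. Stable noise gives Markov paths through closure under convolution (Shariatian et al., 2025). In these settings a gap of zero is attainable. We study the optimum when it is not.

**Comparison of channels.** The link between degradedness of translation channels and convolution factors goes back to Boll (1955). For $T=2$, the quantity $\inf_K\operatorname{Gap}(PK)$ is the unique information of Bertschinger et al. (2014) that the noisier observation holds about the data. It has been analyzed for Poisson and multinomial systems (Goswami et al., 2023) and for Gaussian systems (Sheelo et al., 2026). The cost $\frac12\log n$ of one real parameter is classical (Clarke & Barron, 1990), as is the random-coordinate argument in Appendix C.2. We know of no earlier version of Theorem 3.3(2) or (3).

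**Self-decomposability.** The closest results concern Student-t laws (Halgreen, 1979) and scalar generalized Gaussian laws (Dytso et al., 2018), which correspond to $p=2$ and to the limit $\nu\to\infty$. For $n=1$ and finite $\nu$, our family is the generalized t family of McDonald & Newey (1988). To our knowledge, the negative statements in Theorem 3.4 are new.

## B Proofs for Section 2

### B.1 Proof of Lemma 2.2

Given $\epsilon=x$, the variable $U$ is Gamma with shape $m_n$ and rate $1+\|x\|_p^p/\nu$. The posterior density of $\log U$ is therefore at most $m_n^{m_n}e^{-m_n}/\Gamma(m_n)\le\sqrt{m_n}$, by Stirling's inequality. Its prior density at $\log u$ is $\kappa(u)$. Bayes' rule gives $dP_u/dF^{(n)}_{p,\nu}\le\sqrt{m_n}/\kappa(u)$, and both claims follow. □

### B.2 Proof of Lemma 2.3

Let $V$ be self-decomposable with support $[0,\infty)$, so that $V\overset d=c^2V+V_c$ with an independent $V_c\ge0$. For independent standard Gaussian vectors $N,N'$,

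$$
\sqrt V N\overset d=c\sqrt VN+\sqrt{V_c}N'.
$$

It therefore suffices to exhibit a self-decomposable variance in each case.

We use the following facts about laws with hyperbolically completely monotone (HCM) densities (Bondesson, 1992, Chapter 5). They are self-decomposable and include the Gamma laws. The class is closed under scaling, independent products, powers $V^q$ with $|q|\ge1$, and integrable reweighting of the density by a power of its argument. Positive $\alpha$-stable laws are HCM for $\alpha\le1/2$ (Bosch & Simon, 2016).

For $p=2$, the variance $S^2/2$ is HCM. For $p\le1$, write $e^{-|z|^p}=\mathbb Ee^{-z^2R}$ with $R$ positive $p/2$-stable. Then $Z_1\overset d=N_1/\sqrt{2\tilde R}$, where $\tilde R$ has the law of $R$ reweighted by $R^{-1/2}$ (West, 1987). Both $1/(2\tilde R)$ and $S^2/(2\tilde R)$ are HCM. □

### B.3 Proof of Lemma 2.4

Suppose $Z_1\overset d=rZ_1+W$ with $W$ independent. Then $g(\xi)\le g(r\xi)$, which by (3) excludes $r>1$. Assume $r<1$.

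**Step 1. A ray of zeros.** Put

$$
\Phi(z):=\Phi_+(z)+\Phi_+(-z),\qquad \Phi_+(z):=\int_0^\infty e^{zx-x^p}dx .
$$

Then $\Phi(z)\propto\mathbb Ee^{zZ_1}$ is entire of finite order. It has a zero, since otherwise Hadamard's theorem would make $g$ the exponential of a polynomial, contrary to (3).

By Tonelli's theorem, $W$ has all exponential moments. Hence $\Phi(z)=\Phi(rz)\,\mathbb Ee^{zW}$ on $\mathbb C$, and each zero $z_0$ produces zeros $z_0r^{-j}$ for all $j\ge1$.

The function $\Phi$ is even, respects conjugation, and is positive on both axes. It thus suffices to show, for each fixed $\theta\in(0,\pi/2)$, that $\Phi(z)\ne0$ when $z=Re^{i\theta}$ and $R$ is large. Let $\beta=\theta p/(p-1)$.

**Step 2. The case $\beta\le\pi/2$.** Rotate the contour of $\Phi_+(z)$ to $\arg x=\beta/p$. On an arc $x=\varrho e^{i\omega}$ with $0\le\omega\le\beta/p$, we have $p\omega\le\theta+\omega\le\pi/2$. Hence

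$$
\operatorname{Re}(zx-x^p)\le-(\varrho^p-R\varrho)\cos p\omega,
$$

and by Jordan's inequality the arc contributes $O(\varrho^{1-p})$ as $\varrho\to\infty$. With $\tau=(R/p)^{1/(p-1)}$, we obtain

$$
\Phi_+(z)=e^{i\beta/p}\,\tau\int_0^\infty\exp\big(e^{i\beta}\tau^p(pu-u^p)\big)\,du .
$$

The function $pu-u^p$ is strictly concave, with a nondegenerate maximum at $u=1$. Apply Laplace's method if $\beta<\pi/2$ and stationary phase if $\beta=\pi/2$. In the latter case the region away from $u=1$ contributes $O(\tau^{-p})$ to the integral, because the phase has a monotone derivative. In both cases,

$$
|\Phi_+(z)|\sim C\tau^{1-p/2}e^{(p-1)\tau^p\cos\beta}\to\infty .
$$

Since $|\Phi_+(-z)|\le\Phi_+(0)$, it follows that $\Phi(z)\neq0$ for large $R$.

**Step 3. The case $\beta>\pi/2$.** Here $\pi/2-\theta<\pi/(2p)$. Choose $\alpha$ strictly between these numbers and rotate the contour of $\Phi_+(z)$ to $\arg x=\alpha$. On this ray $\operatorname{Re}x^p>0$ and $\operatorname{Re}(zx)=R|x|\cos(\theta+\alpha)<0$.

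Use $|e^{-y}-1+y|\le|y|^2/2$ for $\operatorname{Re}y\ge0$. With $\zeta=Re^{i(\theta-\pi)}$,

$$
\Phi_+(z)=\zeta^{-1}-\Gamma(1+p)\zeta^{-1-p}+O(R^{-1-2p}).
$$

The same expansion, with $z$ in place of $\zeta$, holds for $\Phi_+(-z)$ without rotation. Adding them gives

$$
\Phi(z)=-\Gamma(1+p)(1-e^{i\pi p})z^{-1-p}+O(R^{-1-2p}),
$$

which is nonzero for large $R$. □

## C Proofs for Section 3

### C.1 Proof of Theorem 3.2

Couplings of two fixed laws form a weakly compact set, and mutual information is lower semicontinuous. So (4) is attained.

**Upper bound.** Rescale optimal couplings and glue them into a Markov chain $N_{1:T}$, independent of $X_0$. We obtain $N_t\overset d=s_t\epsilon$ and $I(N_{t-1};W_t)=M_n(c_t)$, where $W_t=N_t-N_{t-1}$. Set $X_t=X_0+N_t$. For every data law,

$$
I(X_t;X_{0:t-2}\mid X_{t-1})\le I(W_t;X_{0:t-1})=I(W_t;X_0,N_{1:t-1})=M_n(c_t).
$$

**Lower bound.** For any path, put $A=X_{t-1}-X_0$ and $W=X_t-X_{t-1}$. Then $A\overset d=s_{t-1}\epsilon$ is independent of $X_0$, and $A+W\overset d=s_t\epsilon$. Therefore

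$$
M_n(c_t)\le I(A;W)\le I(A;X_{t-1})+I(A;W\mid X_{t-1}).
$$

The last term equals $I(X_0;X_t\mid X_{t-1})$, which proves (5).

Now let $X_0$ have i.i.d. coordinates with density proportional to $(1+|x|/R)^{-4}$. Shifting a coordinate by $y$ changes its log-density by at most $4\log(1+|y|/R)$. By (2), with $Q$ the data law,

$$
I(\epsilon;X_0+s\epsilon)\le4n\,\mathbb E\log(1+s|\epsilon_1|/R)\to0\qquad(R\to\infty).
$$

This bound does not involve $K$. Summing (5) gives $\sup_P\inf_K\operatorname{Gap}(PK)\ge\sum_tM_n(c_t)$, which matches the upper bound. □

### C.2 Proof of Theorem 3.3, Parts 1 and 3

Part 1 follows from Lemma 2.3. We first set up notation shared by parts 2 and 3.

**Step 1. Restoring the scales.** For each $n$, take an optimal pair $(A,W)$ and put $B=A+W$. Given $(A,W)$, draw $a$ from the conditional law of $cS$ given $c\epsilon=A$. Independently, draw $b$ from the conditional law of $S$ given $\epsilon=B$.

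Set $Z=A/a$ and $Z'=B/b$. Each of these vectors has i.i.d. coordinates with density proportional to $e^{-|z|^p}$. Moreover, $Z$ is independent of $a$, and $Z'$ is independent of $b$. Since $a$ and $W$ are independent given $A$,

$$
M_n(c)=I(a;W)+I(A;W\mid a)=I(a;W)+I(Z;W,a).\tag{7}
$$

For the rest of this subsection, let $1<p<2$.

**Step 2. Upper bound.** Given a scalar scheme, draw its scales $(a,b)$ and then $n$ conditionally i.i.d. copies of $(z,w)$. The vectors $\tilde A=(az_i)_i$ and $\tilde W=(w_i)_i$ are feasible in (4), and

$$
I(\tilde A;\tilde W)\le I(\tilde A;a,b)+I(\tilde A;\tilde W\mid a,b)=I(S;\epsilon)+nI(z;w\mid a,b).
$$

By Lemma 2.2, $\limsup M_n(c)/n\le\lambda(c)$.

To see that $\lambda(c)$ is finite, take $a=cb$ and let $z$ and $z'=(az+w)/b$ be independent given $b$. The cost is the difference between the differential entropies of $z'-cz$ and $z'$, which is finite.

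**Step 3. Lower bound.** Return to the variables of Step 1. Since $b$ depends on $(Z,W,a)$ only through $B$,

$$
I(Z;W,a,b)\le I(Z;W,a)+I(b;B)\le M_n(c)+\tfrac12\log m_n+C_0 .
$$

Let $J$ be an independent uniform index in $\{1,\dots,n\}$. The coordinates of $Z$ are i.i.d., so

$$
I(Z;W,a,b)\ge\sum_iI(Z_i;W_i,a,b)\ge nI(Z_J;W_J,a,b).
$$

The marginal laws of $a,b,Z_J,Z'_J$ do not depend on $n$, and $W_J=bZ'_J-aZ_J$. By tightness, there is a subsequence along which $M_n(c)/n$ tends to its lower limit and $(a,b,Z_J,W_J)$ converges weakly to some $(a_*,b_*,z,w)$.

For bounded continuous $f_1,f_2$, the variance bound for $n^{-1}\sum_if_1(Z_i)$ gives

$$
\mathbb E[f_1(Z_J)f_2(a,b)]=\mathbb Ef_1(Z_1)\,\mathbb Ef_2(a,b)+O(n^{-1/2}).
$$

The same holds for $Z'$. Hence the limit is a scalar scheme, and lower semicontinuity yields

$$
\lambda(c)\le I(z;w\mid a_*,b_*)=I(z;w,a_*,b_*)\le\liminf M_n(c)/n .
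$$

Together with Step 2, this shows that $M_n(c)/n\to\lambda(c)$ and that the limiting scheme attains $\lambda(c)$.

**Step 4. Positivity.** If $\lambda(c)=0$, then $z$ and $w$ are independent given $(a_*,b_*)$. Thus $Z_1$ is $(a_*/b_*)$-decomposable almost surely. Lemma 2.4 forces $a_*=b_*$, which is impossible because $cS$ and $S$ have different laws. □

### C.3 Proof of Theorem 3.3, Part 2

**Step 1. Upper bound.** The densities of $cS$ and $S$ satisfy

$$
f_{cS}(s)/f_S(s)=c^\nu\exp\big(\nu(1-c^p)s^{-p}\big).
$$

This ratio decreases and crosses one where $\nu s^{-p}=u_c$, which gives (6). Write $\Delta=\Delta(c)$, and let $D$ be Bernoulli with mean $\Delta$.

- If $D=0$, draw $a=b$ from $\min(f_{cS},f_S)/(1-\Delta)$, and set $W=0$.
- If $D=1$, draw $a$ from $(f_{cS}-f_S)_+/\Delta$ and, independently, $b$ from $(f_S-f_{cS})_+/\Delta$. Then $a<b$. Give $W$ conditionally i.i.d. coordinates with characteristic function $g(b\xi)/g(a\xi)$, which is possible by Lemma 2.3.

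At $p=1$, each coordinate in the second case is zero with probability $(a/b)^2$ and is otherwise Laplace with scale $b$.

Let $A=aZ$, with $Z$ independent of everything else. The pair $(A,W)$ is feasible, and $A$ is independent of $W$ given $(a,D)$. By (2) and Lemma 2.2,

$$
M_n(c)\le\log2+\Delta\,I(A;a\mid D=1)\le\frac\Delta2\log m_n+C_0+\log2.\tag{8}
$$

For the lower bound, return to the optimal pair and the scales of Appendix C.2, Step 1. We show that $W$ locates $a$ precisely when the two scales differ.

**Step 2. Empirical characteristic functions.** Write $\hat g_x(\xi)=n^{-1}\sum_i\cos(\xi x_i)$ and $\delta_n=n^{-1/2}\log n$. Fix $\xi>0$.

Under the product of the laws of $Z$ and $(W,a)$, the conditional mean of $\hat g_{aZ+W}(\xi)$ given $(W,a)$ is $g(a\xi)\hat g_W(\xi)$. By Hoeffding's inequality, a deviation of at least $\delta_n$ has product probability at most $2e^{-(\log n)^2/2}$.

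By (7) and (8), the true joint law has divergence $O(\log n)$ from this product. The second inequality in (2) then shows that the same deviation has true probability $o(1)$.

Also $aZ+W=bZ'$, and $|\hat g_{bZ'}(\xi)-g(b\xi)|<\delta_n$ with probability tending to one. Consequently,

$$
\mathbb P\Big(\big|\hat g_W(\xi)-\Psi_\xi(a,b)\big|<\frac{2\delta_n}{g(a\xi)}\Big)\to1,\qquad \Psi_\xi(a,b):=\frac{g(b\xi)}{g(a\xi)}.\tag{9}
$$

**Step 3. Two frequencies identify the scales locally.** Put $\eta(\xi)=\xi g'(\xi)/g(\xi)$. The gradient of $\log\Psi_\xi$ in $(\log a,\log b)$ is $(-\eta(a\xi),\eta(b\xi))$.

Suppose these vectors, over all $\xi>0$, fail to span $\mathbb R^2$. Then $\eta(b\xi)=\vartheta\,\eta(a\xi)$ for a constant $\vartheta$. Dividing by $\xi$ and integrating gives $g(b\xi)=g(a\xi)^\vartheta$. By (3), this forces $\vartheta=1$ and then $a=b$.

Hence, by the inverse function theorem, every point with $a\neq b$ has a relatively compact open neighborhood in $(0,\infty)^2$ on which some pair $(\Psi_{\xi},\Psi_{\xi'})$ is injective with a Lipschitz inverse.

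**Step 4. Information bound.** Pass to a subsequence along which $M_n(c)/\log n$ tends to its lower limit and $(a,b)$ converges weakly. The limit couples $cS$ and $S$, so it gives mass at least $\Delta$ to $\{a\ne b\}$.

Fix $0<\Delta'<\Delta$. Choose finitely many neighborhoods $O_l$ from Step 3, with frequencies $\xi_l,\xi_l'$, whose union has limiting mass above $\Delta'$. For a constant $C$, define the open set

$$
\mathcal E_n=\Big\{(x,w):\ \exists\, l,y\ \text{ with }(x,y)\in O_l\ \text{ and }\max_{\xi\in\{\xi_l,\xi'_l\}}|\hat g_w(\xi)-\Psi_\xi(x,y)|<C\delta_n\Big\}.
$$

Since $g$ is positive and the $O_l$ are relatively compact, (9) and the portmanteau theorem give $\mathbb P((a,W)\in\mathcal E_n)\ge\Delta'$ for a suitable $C$ and all large $n$.

For fixed $w$ and $l$, the admissible values of $x$ lie in an interval of length $O(\delta_n)$, uniformly in $w$, by the Lipschitz inverse. The density of $a$ is bounded. Thus $\mathcal E_n$ has probability $O(\delta_n)$ under the product of the laws of $a$ and $W$. By (7) and (2),

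$$
M_n(c)\ge I(a;W)\ge\Delta'\big(\tfrac12\log n-\log\log n\big)-O(1).
$$

Letting $\Delta'\uparrow\Delta$ matches (8). □

### C.4 Proof of Theorem 3.4

The positive cases are in Lemma 2.3. For the others, suppose $\epsilon$ is self-decomposable, let $\varphi$ be its characteristic function, and fix $c\in(0,1)$.

Both $\varphi(\xi)$ and $\varphi(\xi)/\varphi(c\xi)$ are then infinitely divisible characteristic functions (Sato, 1999, Proposition 15.5). Their Lévy measures $\Pi$ and $\Pi'$ satisfy

$$
\Pi=\Pi_c+\Pi',\tag{10}
$$

where $\Pi_c$ is the image of $\Pi$ under $x\mapsto cx$.

**Case $n\ge2$, $p<2$.** Decomposability passes to coordinate marginals, so take $n=2$. The law is invariant under a sign change of either coordinate. The same is then true of $\Pi$, and any Gaussian part is diagonal. The Lévy–Khintchine formula gives

$$
\log\frac{\varphi(\xi_1,\xi_2)}{\varphi(\xi_1,0)\varphi(0,\xi_2)}=\int(1-\cos\xi_1x_1)(1-\cos\xi_2x_2)\,\Pi(dx).\tag{11}
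$$

We have $\varphi(\xi_1,\xi_2)=\mathbb E[g(S\xi_1)g(S\xi_2)]$, and $S$ has all negative moments. As $\xi_1,\xi_2\to\infty$, (3) and dominated convergence show that the left side of (11) tends to

$$
\log\frac{\mathbb ES^{-2-2p}}{(\mathbb ES^{-1-p})^2}\in(0,\infty).
$$

Let $\Omega=\{x_1x_2\ne0\}$. Since the limit is positive, $\Pi(\Omega)>0$. Averaging (11) over $[R,2R]^2$ and applying Fatou's lemma gives $\Pi(\Omega)<\infty$.

Because $\Omega$ is a cone, $\Pi_c(\Omega)=\Pi(\Omega)$. So (10) forces $\Pi=\Pi_c$ on $\Omega$. For every $r>0$,

$$
\Pi(\Omega\cap\{|x|>r\})=\Pi(\Omega\cap\{|x|>rc^{-j}\})\to0\qquad(j\to\infty).
$$

This contradicts $\Pi(\Omega)>0$.

**Case $n=1$, $1<p<2$.** Define

$$
h(y):=\frac{y^{2p}}{1+2y^p\cos(\pi p/2)+y^{2p}}=\big|1+e^{i\pi p/2}y^{-p}\big|^{-2},\qquad y>0.
$$

This function is bounded, $|h(y)-1|\le Cy^{-p}$, and $\log h$ is integrable.

*Step 1. A vanishing integral.* The identity

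$$
\int_0^\infty\log(1+\omega y^{-p})\,dy=\frac{\pi\,\omega^{1/p}}{\sin(\pi/p)}
$$

holds for $\omega>0$ and extends analytically to $|\arg\omega|<\pi$. At $\omega=e^{i\pi p/2}$, the right side is purely imaginary. Therefore

$$
\int_0^\infty\log h(y)\,dy=0.\tag{12}
$$

*Step 2. A mixture representation.* Let $Y$ have characteristic function $e^{-|x|^p}$, so that its density is proportional to $g$. Its Mellin transform (Zolotarev, 1986), combined with the reflection formula, gives for $|s|<1$

$$
\mathbb E|Y|^s=\frac{\Gamma(1+s)\Gamma(1-s/p)}{\Gamma(1+s/2)\Gamma(1-s/2)}=\frac{\Gamma(1+s)}{\Gamma(1+s/p)}\cdot\frac{2\sin(\pi s/2)}{p\sin(\pi s/p)}.
$$

The first factor is $\mathbb EY_1^s$, where $Y_1^{-p}$ is standard positive $1/p$-stable. The second is $\mathbb EY_2^s$, where $Y_2$ has density $\frac2\pi\sin(\pi p/2)\,y^{-1-p}h(y)$. To check the latter, substitute $x=y^p$ in

$$
\int_0^\infty\frac{x^q\,dx}{1+2x\cos\theta+x^2}=\frac{\pi\sin q\theta}{\sin\pi q\,\sin\theta},\qquad q=\frac sp,\quad\theta=\frac{\pi p}2.
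$$

Thus $|Y|\overset d=Y_1Y_2$ with independent factors. Comparing the continuous densities gives $\xi^{1+p}g(\xi)\propto\mathbb E[Y_1^p\,h(\xi/Y_1)]$.

Take $S$ independent of $Y_1$ and put $V=Y_1/S$. Let $\mathbb E'$ denote expectation after reweighting by $Y_1^pS^{-1-p}$. Since $\varphi(\xi)=\mathbb Eg(S\xi)$,

$$
H(\xi):=\mathbb E'h(\xi/V)\ \propto\ \xi^{1+p}\varphi(\xi).
$$

Under the reweighted law, $V$ has a density and all positive moments. Hence $H(\xi)=1+O(\xi^{-p})$ at infinity, while $\log H(\xi)=(1+p)\log\xi+O(1)$ at zero. So $\log H$ is integrable. Strict Jensen's inequality, Fubini's theorem and (12) give

$$
\int_0^\infty\log H(\xi)\,d\xi>\mathbb E'V\int_0^\infty\log h(y)\,dy=0.\tag{13}
$$

*Step 3. Contradiction.* Put $\psi(\xi)=\log H(|\xi|)-\log H(c|\xi|)$. It extends continuously to zero, is integrable, and vanishes at infinity. We have

$$
(1+p)\log(1/c)-\psi(\xi)=-\log\frac{\varphi(\xi)}{\varphi(c\xi)}=\int(1-\cos\xi x)\,\Pi'(dx).
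$$

There is no Gaussian term because the left side is bounded.

Average over $[R,2R]$ and let $R\to\infty$. Fatou's lemma shows that $\Pi'$ is finite, and dominated convergence shows that its mass is $(1+p)\log(1/c)$. Hence $\psi$ is the Fourier transform of $\Pi'$. Since $\psi$ is integrable, $\Pi'$ has a continuous density, whose value at zero is

$$
\frac1\pi\int_0^\infty\psi=\frac{1-1/c}{\pi}\int_0^\infty\log H .
$$

By (13) this value is negative, a contradiction.

**Failure for all $c$ near one.** The set of $c\in(0,1)$ for which $\epsilon$ is $c$-decomposable is closed under products. It is relatively closed in $(0,1)$ by Lévy's continuity theorem, since $\varphi>0$. If it accumulated at $1$, the powers of its elements would be dense, and $\epsilon$ would be self-decomposable. So the set misses an interval $(c_0,1)$.

Taking marginals shows that the $c_0$ from the lowest failing dimension works in all higher dimensions. Since (4) is attained, $M_n(c)>0$ on this interval. □

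## D Proofs for Section 4

**Proof of Corollary 4.1.** Let $d(x)$ be the KL divergence of the law of $X_0+x$ from $P$. Then

$$
d(x)+d(-x)=\mathbb E[v(X_0+x)+v(X_0-x)-2v(X_0)]\le L\|x\|_2^2 .
$$

By (2) and the symmetry of $\epsilon$, we get $I(\epsilon;X_0+s\epsilon)\le\frac12Ls^2n\,\mathbb E\epsilon_1^2$. Insert this into (5), apply Theorem 3.3(3), and sum the nonnegative terms of (1). □

**Proof of Corollary 4.2.** The conditional Markov property gives

$$
I(X_t;X_{0:t-2}\mid X_{t-1})\le I(X_t,\Lambda;X_{0:t-2}\mid X_{t-1})=I(\Lambda;X_{0:t-2}\mid X_{t-1})\le I(\Lambda;X_{0:T}).
$$

Now use (5) with the diffuse data laws of Appendix C.1. □

## E Discussion and Limitations

**What the gap measures.** Our results concern KL projection of whole paths. They do not bound the error in the generated marginal, and they do not address the γ-power divergence used for training by Anonymous (2027). The denoising loss of that paper depends only on the pairs $(X_0,X_t)$, so it is the same for all our paths. Its adjacent-state loss depends on the coupling.

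**Form of the optimal paths.** The lower bounds hold for every forward path and every Markov reverse model. The upper bounds use transitions outside the ℓ_p-power family, and these may have atoms.

**Constants.** The constant $\Delta(c)$ is explicit. We characterize $\lambda(c)$ variationally and prove that it is positive, but we do not evaluate it. The size of the gap at practical dimensions and schedules has not been measured.
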